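# An Eighth-Power Law for Momentum and Asynchrony in Distributed Nonconvex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum accelerates nonconvex optimization when the objective has a Lipschitz Hessian, and asynchrony lets many workers compute stochastic gradients at once. We determine, up to logarithmic factors, how far the two can be combined on every asynchronous system. A system is an arbitrary partial order on gradient computations, which covers all patterns of delay, worker speed and communication. The answer is a single rule: any $t$ consecutive accelerated steps must enclose $\min\{\sigma^2\rho^2t^8/L^4,\ \sigma^2/\epsilon^2\}$ stochastic gradients. Here $L$ and $\rho$ are the Lipschitz constants of the gradient and the Hessian, and $\sigma^2$ is the variance. An $\epsilon$-stationary point can be found if and only if the system has room for about $\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}$ such steps, where $\Delta$ is the initial gap. The upper bound comes from a new momentum method that averages velocities over dyadic time scales and needs accurate gradients only rarely. The lower bound holds for all randomized algorithms.

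## 1 Introduction

Training a large learning model means minimizing a nonconvex function $F$ from stochastic gradients. Two devices are commonly used to save time. One is momentum. The other is to let many workers compute gradients without waiting for each other. Together they give asynchronous momentum SGD (Async-MSGD),
$$x_{k+1}=x_k-\eta\, g(x_{k-\tau_k},\xi_k)+\mu(x_k-x_{k-1}),$$
where $g$ is a stochastic gradient and $\tau_k$ is a delay.

Mitliagkas et al. (2016) observed that the two devices interfere. Liu et al. (2018) asked whether there is a tradeoff between them in nonconvex stochastic optimization. For streaming PCA, in the limit $\eta\to0$, they showed that Async-MSGD tolerates delays $\tau_k\lesssim(1-\mu)^2/\sqrt\eta$. Much has been proved since, but two gaps remain.

**(A)** The general theory of asynchrony does not cover nonconvex acceleration. Sharp rates are known for delayed and asynchronous SGD (Arjevani et al., 2020; Mishchenko et al., 2022; Attia et al., 2025), and optimal or nearly optimal time complexities are known for heterogeneous workers (Tyurin and Richtárik, 2023, 2024). Shi et al. (2024) analyze an asynchronous momentum method. The nonconvex results in this line assume only a Lipschitz gradient, and then momentum cannot improve the worst-case rate (Carmon et al., 2020; Arjevani et al., 2023). Gürbüzbalaban et al. (2026) show that a fixed delay destroys the acceleration of the classical momentum methods, and they restore it with a new method. Their objectives are strongly convex.

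**(B)** The theory of nonconvex acceleration does not cover general asynchrony. With a Lipschitz Hessian, momentum needs about $\epsilon^{-7/4}$ exact gradients (Carmon et al., 2017; Jin et al., 2018; Li and Lin, 2023), and this is optimal (Zhou, 2026; Zhang et al., 2026). With noise, about $\epsilon^{-7/2}$ sequential gradients suffice (Fang et al., 2019; Cutkosky and Mehta, 2020). The closest distributed results concern convex objectives and synchronized rounds: the algorithm of Yuan and Ma (2020) and the lower bound of Woodworth et al. (2021). These do not match, and that lower bound is restricted to zero-respecting algorithms.

We therefore study the question of Liu et al. without fixing the algorithm, the objective or the delay model:

> ***How much of the acceleration offered by momentum can be realized on a given asynchronous system?***

The answer is one integer, the *momentum depth* $D$ of the system. It is the length of the longest sequence of minibatches, each visible to the next, in which every $t$ consecutive minibatches hold at least
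$$\beta(t)=\min\Big\{\frac{\sigma^2\rho^2}{L^4}\,t^8,\ \frac{\sigma^2}{\epsilon^2}\Big\}$$
gradients. Theorems 3.2 and 3.5 show that, up to logarithmic factors,
$$\text{an $\epsilon$-stationary point can be found}\iff D\gtrsim\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}.$$

So there is a tradeoff that binds every algorithm. Using momentum over $t$ steps requires pooling on the order of $t^8$ gradients within those steps, and this must hold for all $t$ at once. Section 5 gives three consequences.

- A fixed delay is free up to $\tau\approx\sigma^2\rho^{1/4}L^{-1/2}\epsilon^{-7/4}$, and no algorithm tolerates more.
- If workers can also compute on their own, a latency $\tau$ costs only $\tau^{7/8}$.
- Reordering the same minibatches can change the complexity by a power of $1/\epsilon$.

The main difficulty is that no single minibatch size describes the problem. The algorithm must keep its acceleration although half of its steps use gradients whose error is nearly independent of $\epsilon$. The hard function must be hard at every minibatch size simultaneously.

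**Notations.** $\|\cdot\|$ is the Euclidean norm or the operator norm. The letters $c,C$ and the symbol $O(\cdot)$ refer to universal constants. A tilde hides logarithmic factors. For an integer $t\ge1$, $h(t)$ is the largest power of two dividing $t$. The letter $h$ always denotes a power of two, so $\sum_{h\mid t}$ runs over $h=1,2,4,\dots,h(t)$.

## 2 Asynchronous Schedules and Momentum Depth

**Assumption 2.1.** The function $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $F(0)-\inf F\le\Delta$.

**Assumption 2.2.** A query at $x$ returns $g(x,\xi)$ for a fresh independent sample $\xi$. For every $x$, $\mathbb E\,g(x,\xi)=\nabla F(x)$ and $\mathbb E\|g(x,\xi)-\nabla F(x)\|^2\le\sigma^2$, where $\sigma>0$.

We describe asynchrony by the graph oracle model of Woodworth et al. (2018). A *schedule* is a set of $N\ge1$ *events* with a strict partial order $\prec$. Each event is one query, and $e\prec e'$ means that the answer at $e$ is available when the query at $e'$ is chosen.

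An algorithm chooses each query as a measurable function of the available answers and of a shared random seed. Its output $\hat x$ may depend on all answers. It knows the schedule and the parameters. The goal is $\|\nabla F(\hat x)\|\le\epsilon$, in any dimension $d$. For example, Async-MSGD runs on the schedule in which $j\prec k$ exactly when $j<k-\tau_k$.

We use four dimensionless quantities:
$$m=\Big(\frac{L^2}{\rho\epsilon}\Big)^{1/4},\qquad B=\frac{\sigma^2}{\epsilon^2},\qquad n=\frac{\Delta\rho^{1/2}}{\epsilon^{3/2}},\qquad K=nm=\frac{\Delta L^{1/2}\rho^{1/4}}{\epsilon^{7/4}}.$$
Throughout, $\epsilon$ is small enough that $m\ge1$ and $n\ge1$. In this notation,
$$\beta(t)=B\min\{t/m,1\}^8 .$$
Let $T=2^{J-1}$ be the smallest power of two with $T\ge m$. Thus $J=O(\log 2m)$.

For sets of events, $\mathcal B\prec\mathcal B'$ means that every event of $\mathcal B$ precedes every event of $\mathcal B'$. We write $[e,e']=\{e'':e\preceq e''\preceq e'\}$.

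**Definition 2.3.** The *momentum depth* $D$ of a schedule is the largest length of a sequence of nonempty sets $\mathcal B_1\prec\dots\prec\mathcal B_D$ such that, for every $t$, any $t$ consecutive sets contain at least $\beta(t)$ events in total. If there is no such sequence, $D=0$.

The exponent has a short heuristic explanation. In $t$ steps, an accelerated method resolves curvature $\lambda=L/t^2$. Curvature of that size need only persist over a distance $\lambda/\rho$, over which it changes the gradient by $\lambda^2/\rho$. Detecting this change takes $\sigma^2\rho^2/\lambda^4=\sigma^2\rho^2t^8/L^4$ samples. The same relation between curvature and sample size appears, at a single scale, in the convex lower bound of Woodworth et al. (2021).

## 3 Convergence Analysis

We first analyze a momentum method on a quadratic model whose Hessian is known only coarsely. We then deduce global convergence, and finally prove the matching lower bound. The proofs are in Appendix A.

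### 3.1 Local Dynamics of Dyadic Momentum

Let $q(s)=\langle g,s\rangle+\frac12s^\top Hs$, where $H$ is symmetric, possibly indefinite, and $\|H\|\le L$. Suppose that for each $h\le T$ we can request a product $\mathsf H_h(u)$ with
$$\|\mathsf H_h(u)-Hu\|\le\frac{\theta L}{h^2}\|u\|,\qquad \theta=\frac1{48J^2}.\tag{3.1}$$
The errors may be adversarial. Step $t$ will use only the accuracy $h=h(t)$.

The state is a triple $Z_t=(v_t,s_t,S_t)$ consisting of a velocity, a displacement and a running sum of displacements. A second triple $W_t$ estimates $HZ_t$. Matrices and approximate products act on triples componentwise. Define
$$\Phi^k(v,s,S)=\Big(v,\ s+kv,\ S+ks+\tfrac{k(k+1)}2v\Big),\qquad \pi(v,s,S)=S+\tfrac12s .$$
The map $\Phi^k$ describes $k$ steps at constant velocity, and $\Phi^k\Phi^l=\Phi^{k+l}$.

**Dyadic momentum.** Set $Z_{-1}=Z_0=W_{-1}=W_0=0$. For $t=1,\dots,T$, compute
$$v_t=\frac{1}{1+\log_2h(t)}\Big(\sum_{h\mid t}v_{t-h}-\frac{g+\pi W_{t-1}-\pi W_{t-2}}{L}\Big),\qquad s_t=s_{t-1}+v_t,\qquad S_t=S_{t-1}+s_t.\tag{3.2}$$
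If $t<T$, also compute, with $h=h(t)$,
$$W_t=\Phi^hW_{t-h}+\mathsf H_h\big(Z_t-\Phi^hZ_{t-h}\big).\tag{3.3}$$

The numerator $g+\pi W_{t-1}-\pi W_{t-2}$ estimates $\nabla q(y_t)$ at the look-ahead point $y_t=s_{t-1}+\frac12v_{t-1}$. Three features of the method work together.

1. The products in (3.3) are applied only to the deviation from constant-velocity motion. Their errors are therefore proportional to the *oscillation* of the velocity.
2. The method estimates the accumulated gradient and takes differences. An error is subtracted again when a more accurate product replaces it, so its effect on the energy is *quadratic* in the oscillation.
3. Averaging over the lags $1,2,4,\dots$ dissipates the squared oscillation at every scale, while a constant velocity is left unchanged.

Define
$$\bar y=\frac1T\sum_{t=1}^Ty_t,\qquad V^2=J\|v_T\|^2+\sum_{t=1}^T\sum_{h\mid t}\|v_t-v_{t-h}\|^2,\qquad R=T\sqrt J\,V,\qquad\lambda=\frac L{T^2}.$$

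**Lemma 3.1.** *If every product satisfies (3.1), then*
$$\max\{\|s_T\|,\|\bar y\|\}\le R,\qquad q(s_T)\le-\frac{\lambda}{8J}R^2,\qquad\|\nabla q(\bar y)\|\le2\lambda R .$$

Combining several momentum time scales goes back at least to Lucas et al. (2019). The indexing in (3.3) is that of the binary counting mechanism (Dwork et al., 2010), and the proof uses the classical Rademacher–Menshov decomposition.

### 3.2 Global Convergence

Lemma 3.1 yields either descent or a small gradient. We turn this into an algorithm in the manner of Jin et al. (2018) and Royer et al. (2020). Set
$$r=\frac{\lambda}{8J\rho},\qquad a_h=\frac{\theta L}{\rho h^2},\qquad\delta_h=\frac{\rho a_h^2}2 .$$
Let $\hat g_h(x)$ be a minibatch estimate of $\nabla F(x)$ with target error $\delta_h$. Appendix A.2 specifies the estimator.

Start from $x=0$ and repeat the following epoch at most $\lfloor2\Delta/(\rho r^3)\rfloor+1$ times.

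1. Run dyadic momentum with $g=\hat g_T(x)$ and
$$\mathsf H_h(u)=\frac{\|u\|}{2a_h}\Big(\hat g_h\big(x+a_h\tfrac{u}{\|u\|}\big)-\hat g_h\big(x-a_h\tfrac u{\|u\|}\big)\Big),$$
where $u/\|u\|$ is read as $0$ if $u=0$.
2. If $R\le r$, output $x+\bar y$ and stop.
3. Otherwise replace $x$ by $x+s$, where $s=\pm(r/R)s_T$ and the sign makes $\langle g,s\rangle\le0$.

If no epoch stops, output the last $x$.

**Theorem 3.2.** *Suppose Assumptions 2.1 and 2.2 hold. On every schedule with*
$$D\ge C\,K\,J^{12}\log(2K),$$
*the algorithm can be executed, and $\|\nabla F(\hat x)\|\le\epsilon$ with probability at least $3/4$. It uses $O(J^3K)$ minibatches and $\tilde O(K+nB)$ stochastic gradients.*

We have not optimized the power of the logarithm.

### 3.3 A Matching Lower Bound

The lower bound rests on one sequence of minibatch sizes that meets all the conditions of Definition 2.3 at once. It plays the role of the universal restart sequence of Luby et al. (1993).

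**Lemma 3.3.** *If $\mathcal B_1\prec\dots\prec\mathcal B_k$ and $|\mathcal B_t|\ge\beta(2h(t))$ for all $t$, then $D\ge k$. Moreover, $\sum_{t\le k}\min\{h(t),T\}\le Jk$.*

We build a function that forces any successful algorithm to collect these minibatches in this order. It is a chain of nodes $1,\dots,P$ with *lengths* $\ell_i\in[1/m,1]$. Some nodes, including node $1$, are *heads* and have length $1$. The other nodes are *links*. A *block* is a head together with the links between it and the next head or the end of the chain. We require the links of each block to have total length at most $2$.

Put $\ell_{P+1}=1$. For $y\in\mathbb R^P$, define
$$w_i=\max\{\ell_i,\ell_{i+1}\},\qquad z_i=y_i/\sqrt{w_i},\qquad z_0=1.$$
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let
$$\psi(z)=\sqrt{1+z^2}-1,\qquad\phi(z)=2+\arctan z,\qquad \Upsilon(z)=\int_0^{-z}\chi(u)\,du,$$
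and
$$f(y)=\sum_{i\text{ head}}\big[\Upsilon(z_i)-\chi(z_{i-1})\phi(z_i)\big]+\sum_{i\text{ link}}\ell_i^{-6}\,\psi\big(\ell_i^{5/2}(z_{i-1}-z_i)\big).\tag{3.4}$$

A long link has a small gradient, so noise hides it easily. The weights $w_i$ allow links of very different lengths to share a block without creating an approximate stationary point.

**Lemma 3.4.** *Let $Q$ be the number of heads.*

1. *$f(0)=-2$ and $f\ge-4Q$. Also $\langle\nabla f(y),y\rangle\ge-CQ$ for all $y$.*
2. *$\|\nabla f\|\le Cm^4\sqrt P$ and $\|\nabla^2f\|\le Cm^2$, and $\nabla^2f$ is $C$-Lipschitz.*
3. *If $y_j=0$ for all $j\ge i$, then $|\partial_if(y)|\le\ell_i^{-4}$, and $\partial_jf(y)=0$ for all $j>i$.*
4. *If $y_P<1$, then $\|\nabla f(y)\|\ge1/40$.*

**Theorem 3.5.** *Suppose $n\ge C$, and consider any schedule with*
$$D+1\le\frac{c\,K}{J\log(2N)}.$$
*For every randomized algorithm on this schedule there are a function and an oracle satisfying Assumptions 2.1 and 2.2 such that $\|\nabla F(\hat x)\|>\epsilon$ with probability at least $3/4$. The dimension is polynomial in $N$, $m$ and $1/B$.*

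The head terms and the random rotation in the proof follow Carmon et al. (2020). Hiding the next coordinate by a Bernoulli variable is due to Arjevani et al. (2023), and links with bounded slope were used by Woodworth et al. (2021). The rate $K$ for exact sequential gradients is due to Zhou (2026) and Zhang et al. (2026). What we add is the weighted chain with links at all scales, and its relation to an arbitrary partial order.

## 4 Extension to Unknown and Unbounded Random Delays

On a parameter server, the algorithm does not need to know the schedule. The server posts its current query point, discards gradients computed at older points, and proceeds when the minibatch is full. This is the rule of Tyurin and Richtárik (2023) and Attia et al. (2025).

**Proposition 4.1.** *Let $j\prec k$ exactly when $j<k-\tau_k$. Suppose the delays $\tau_k\ge0$ are independent of the samples and $\frac1N\sum_k\mathbb E\tau_k\le\bar\tau$. Then*
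$$N=\tilde O\big((\bar\tau+1)K+nB\big)$$
*events suffice for the server to find an $\epsilon$-stationary point with probability at least $2/3$.*

The delays may be unbounded and may depend on each other arbitrarily. The first example below shows that the bound is tight already for constant delays.

## 5 Examples

In this section $L,\rho,\sigma,\Delta$ are fixed and $\epsilon\to0$. The system may depend on $\epsilon$.

### 5.1 Optimal Running Time

Suppose each event occupies an interval of time, and $e\prec e'$ only if $e$ ends by the time $e'$ starts. We call $\Gamma(b)\ge1$ the *time to gather $b$ gradients* if three conditions hold.

- **(a)** For any $b_1,\dots,b_k$, the events ending by time $C\sum_i\Gamma(b_i)$ contain sets $\mathcal B_1\prec\dots\prec\mathcal B_k$ of these sizes.
- **(b)** If $|[e,e']|\ge b$, then at least $c\,\Gamma(b)$ time passes from the start of $e$ to the end of $e'$.
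- **(c)** $\Gamma(b)$ and the number of events ending by time $s$ are polynomially bounded in $b$, $s$ and $1/\epsilon$.

**Proposition 5.1.** *On such a system, the least time in which an $\epsilon$-stationary point can be found with probability $2/3$ is*
$$\tilde\Theta\Big(K\cdot\max_{t=1,2,\dots}\frac{\Gamma(\lceil\beta(t)\rceil)}t\Big).$$

**Fixed delay.** Let one event start at each integer time and last $\tau+1$ time units, with $\tau$ polynomially bounded in $1/\epsilon$. This is the schedule of Async-MSGD with $\tau_k=\tau$, and $\Gamma(b)=\tau+b$. The optimal number of updates is
$$\tilde\Theta\Big((\tau+1)\frac{\Delta L^{1/2}\rho^{1/4}}{\epsilon^{7/4}}+\frac{\Delta\rho^{1/2}\sigma^2}{\epsilon^{7/2}}\Big).$$
Hence a linear speed-up is possible exactly when $\tau\lesssim B/m$, up to logarithms. The standard bounds for unaccelerated asynchronous SGD contain the term $\tau L\Delta/\epsilon^2$, which exceeds the second term above once $\tau>B/m^2$. Compared with those bounds, momentum raises the tolerable delay by the factor $m$.

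**Latency between workers.** Let $M$ workers each compute one gradient per unit time, and let every message between workers take time $\tau\ge1$. Take $M$ polynomially bounded in $1/\epsilon$. A set $[e,e']$ spanning less than time $\tau$ lies on one worker, so we may take $\Gamma(b)=\min\{b,\tau\}+b/M$. For $\sigma^2\rho^2/L^4\le\tau\le B$, the optimal time is
$$\tilde\Theta\Big(\frac{\Delta\rho^{1/4}}{\epsilon^{7/4}}\big(L^{1/2}+(\sigma\rho)^{1/4}\tau^{7/8}\big)+\frac{\Delta\rho^{1/2}\sigma^2}{M\epsilon^{7/2}}\Big).$$
The latency term comes from the intermediate scale $t$ at which $\beta(t)=\tau$.

### 5.2 The Order of the Minibatches Matters

Let $L=\rho=\sigma=\Delta=1$, and let $m=\epsilon^{-1/4}$ be a power of two. Consider $k$ synchronous rounds of sizes $\beta(2h(t))$, $t=1,\dots,k$. Events in the same round are incomparable.

**Proposition 5.2.** *In the given order, $k=\tilde O(\epsilon^{-7/4})$ rounds suffice. If the same rounds are sorted by increasing size, every algorithm needs $k=\tilde\Omega(\epsilon^{-63/32})$.*

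The complexity is therefore not determined by the number of gradients, by the number of rounds, or even by the multiset of round sizes.

## 6 Open Questions

**(A)** Our guarantee is first-order stationarity. Which property of a schedule governs the cost of also escaping saddle points?

**(B)** The two bounds differ by logarithmic factors, including a factor $\log N$. Which of them are necessary?

**(C)** Each sample is used once, and only its variance is bounded. Smooth sample losses, as in streaming PCA, permit variance reduction and may obey a different law.

**(D)** Outside the parameter server model, Theorem 3.2 uses knowledge of the schedule. Can workers on an unknown network attain the same bound?

## A Proofs of the Main Results

### A.1 Proof of Lemma 3.1

**Step 1: the perturbed recursion.** For $0\le t\le T$, let $E_t=\pi(W_{t-1}-HZ_{t-1})$, so $E_0=0$. Since $\pi Z_{t-1}-\pi Z_{t-2}=y_t$, equation (3.2) reads
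$$L\sum_{h\mid t}(v_t-v_{t-h})=-\nabla q(y_t)-(E_t-E_{t-1}).\tag{A.1}$$

**Step 2: $V$ controls all oscillations.** Put $v_{T+1}=0$. We claim that any integer intervals $[i_k,j_k]\subseteq[0,T+1]$ with disjoint interiors satisfy
$$\sum_k\|v_{j_k}-v_{i_k}\|^2\le2JV^2.\tag{A.2}$$
Call the intervals $[t-h,t]$ with $h\mid t$ and $t\le T$, together with $[T,T+1]$, *pieces*. The squared increments of $v$ over all pieces sum to at most $V^2$.

An integer interval inside $[0,T]$ splits into its maximal dyadic subintervals. There are at most two of each length, and at most one of length $T$. So each $[i_k,j_k]$ splits into at most $2J$ pieces, and different intervals use different pieces. Cauchy–Schwarz gives (A.2).

For $t\le T$, the interval $[0,t]$ splits into at most $J$ pieces, so $\|v_t\|\le\sqrt JV$. Hence $\|s_t\|\le R$ and $\|y_t\|\le R$ for all $t\le T$. This proves the first claim of the lemma.

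**Step 3: the structure of the errors.** Fix $1\le a<T$ and let $h=h(a)$. Note that $a+h\le T$. Put
$$\omega_a=\max_{a-h\le i\le a}\|v_i-v_{a-h}\|,\qquad\omega_a'=\max_{a<i\le a+h}\|v_i-v_{a+h+1}\|.$$
With sums over $a-h<i\le a$,
$$Z_a-\Phi^hZ_{a-h}=\Big(v_a-v_{a-h},\ \sum_i(v_i-v_{a-h}),\ \sum_i(a-i+1)(v_i-v_{a-h})\Big).$$
The three components have norms at most $\omega_a$, $h\omega_a$ and $h^2\omega_a$. Let $\Xi_a=(\Xi_a^v,\Xi_a^s,\Xi_a^S)$ be the errors of the three products at step $a$. By (3.1),
$$h^2\|\Xi_a^v\|,\quad h\|\Xi_a^s\|,\quad\|\Xi_a^S\|\ \le\ \theta L\omega_a .$$

By (3.3), $W_t-HZ_t=\Phi^{h(t)}\big(W_{t-h(t)}-HZ_{t-h(t)}\big)+\Xi_t$. The map $t\mapsto t-h(t)$ deletes the lowest nonzero binary digit. The positive integers it visits, starting with $t$, are exactly those $a$ with $a\le t<a+h(a)$. Therefore $E_t=\sum_aE_t^a$, where
$$E^a_t=\pi\Phi^k\Xi_a=\Xi_a^S+\big(k+\tfrac12\big)\Xi_a^s+\tfrac{k(k+2)}2\Xi_a^v\quad\text{if } k=t-1-a\in[0,h(a)-1],$$
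and $E_t^a=0$ otherwise. The three coefficients are nonnegative, nondecreasing in $k$, and bounded by $1$, $h$ and $h^2$. Hence
$$\sum_{t=a+1}^{a+h}\|E_t^a-E_{t-1}^a\|\le3\theta L\omega_a.\tag{A.3}$$

**Step 4: the effect of the errors on the energy.** The sequence $E^a_t$ vanishes at $t=a$ and at $t=a+h+1$, and $v_{T+1}=0$. Thus
$$\Big|\sum_{t=1}^T\langle E_t^a-E_{t-1}^a,v_t\rangle\Big|=\Big|\sum_{t=a+1}^{a+h}\langle E_t^a-E_{t-1}^a,\ v_t-v_{a+h+1}\rangle\Big|\le3\theta L\omega_a\omega_a'.$$
The indices $a$ with a given value $h(a)=h$ are $2h$ apart. By (A.2), both $\sum\omega_a^2$ and $\sum\omega_a'^2$ over these indices are at most $2JV^2$. Apply Cauchy–Schwarz and sum over the at most $J$ values of $h$:
$$\Big|\sum_{t=1}^T\langle E_t-E_{t-1},v_t\rangle\Big|\le6\theta J^2LV^2=\frac{LV^2}8.\tag{A.4}$$

**Step 5: descent.** Since $q$ is quadratic,
$$q(s_t)-q(s_{t-1})=\langle\nabla q(y_t),v_t\rangle+\tfrac12\langle H(v_t-v_{t-1}),v_t\rangle .$$
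The last terms sum to
$$\tfrac14\Big(v_T^\top Hv_T+\sum_t(v_t-v_{t-1})^\top H(v_t-v_{t-1})\Big)\le\tfrac14LV^2.$$
The identity $2\langle u-u',u\rangle=\|u\|^2-\|u'\|^2+\|u-u'\|^2$, telescoped separately for each $h$, gives
$$\sum_{t=1}^T\sum_{h\mid t}\langle v_t-v_{t-h},v_t\rangle=\tfrac12V^2.$$
Combining these with (A.1) and (A.4),
$$q(s_T)\le\Big(-\frac12+\frac18+\frac14\Big)LV^2=-\frac{\lambda R^2}{8J}.$$

**Step 6: the averaged gradient.** Summing (A.1) over $t$ gives $T\nabla q(\bar y)=-LJv_T-E_T$. We have $J\|v_T\|\le\sqrt JV$. At most $J$ indices $a$ contribute to $E_T$, so (A.2) and (A.3) give
$$\|E_T\|\le3\theta LJ\sqrt{2J}\,V\le L\sqrt JV.$$
Hence $\|\nabla q(\bar y)\|\le2L\sqrt JV/T=2\lambda R$. ∎

### A.2 Proof of Theorem 3.2

**Correctness with accurate estimates.** Suppose every estimate $\hat g_h$ has error at most $\delta_h$. In an epoch at $x$, let $H=\nabla^2F(x)$. We use the Taylor bounds
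$$\|\nabla F(x+s)-\nabla F(x)-Hs\|\le\tfrac\rho2\|s\|^2,\qquad F(x+s)\le F(x)+\langle\nabla F(x),s\rangle+\tfrac12s^\top Hs+\tfrac\rho6\|s\|^3.$$
The first gives
$$\|\mathsf H_h(u)-Hu\|\le\frac{\|u\|}{2a_h}\big(\rho a_h^2+2\delta_h\big)=\rho a_h\|u\|,$$
which is (3.1). So Lemma 3.1 applies.

Since $m\le T<2m$, we have $\frac14\sqrt{\rho\epsilon}<\lambda\le\sqrt{\rho\epsilon}$. Also $a_T=\theta\lambda/\rho\le r/6$, so $\|g-\nabla F(x)\|\le\rho r^2/3$.

If $R\le r$, then
$$\|\nabla F(x+\bar y)\|\le2\lambda r+\frac{\rho r^2}3+\frac{\rho r^2}2\le\Big(\frac14+\frac1{64}\Big)\frac{\lambda^2}\rho\le\epsilon .$$

If $R>r$, put $\alpha=r/R<1$. The step $s$ satisfies $\|s\|\le r$ and
$$q(s)=-\alpha|\langle g,s_T\rangle|+\tfrac{\alpha^2}2s_T^\top Hs_T\le\alpha^2q(s_T)\le-\frac{\lambda r^2}{8J}=-\rho r^3 .$$
Hence
$$F(x+s)-F(x)\le\big(-1+\tfrac13+\tfrac16\big)\rho r^3=-\tfrac12\rho r^3.$$
This can happen at most $2\Delta/(\rho r^3)=O(J^3n)$ times. So some epoch stops and outputs an $\epsilon$-stationary point.

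**The estimator.** We use the median-of-means rule of Nemirovski and Yudin (1983). Take $k$ groups of $\lceil36\sigma^2/\delta_h^2\rceil$ samples at the query point. Return a group mean that lies within $2\delta_h/3$ of more than half of the group means, or $0$ if there is none.

By Chebyshev's inequality, each mean is within $\delta_h/3$ of the gradient with probability at least $3/4$. By Hoeffding's inequality, more than half of the means are this accurate, except with probability $e^{-k/8}$. In that case every accurate mean qualifies, and every qualifying mean has error at most $\delta_h$.

These bounds hold conditionally on all earlier minibatches. An epoch uses at most $7T$ estimates, so there are $O(J^3K)$ estimates in all. With $k=O(\log2K)$, all of them are accurate with probability at least $3/4$.

**Placing the minibatches on the schedule.** We have $\delta_h=\frac12\theta^2\epsilon(m/h)^4$. Since $h<2m$,
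$$\frac{36\sigma^2}{\delta_h^2}=144\,\theta^{-4}B\Big(\frac hm\Big)^8=O(J^8)\,\beta(h).$$
Take $\mathcal B_1\prec\dots\prec\mathcal B_D$ from Definition 2.3, and serve the estimates in order from consecutive runs of these sets. Any $h$ consecutive sets supply $\beta(h)$ samples. So an estimate of accuracy $\delta_h$ consumes $O(J^8kh)$ sets. Its query point depends only on answers in earlier sets, and those are available at every event that serves it. Unused events query $0$ and are ignored.

An epoch uses at most $7T/h$ estimates of accuracy $\delta_h$, and there are $J$ values of $h$. So an epoch consumes $O(J^9kT)$ sets, and the whole run consumes $O(J^{12}K\log2K)$ sets. Finally, the number of samples per epoch is
$$\sum_{h\le T}\frac{7T}h\,k\,\big(1+O(J^8)\beta(h)\big)=\tilde O(m+B).\qquad∎$$

### A.3 Proof of Lemma 3.3

Given $s\ge1$, let $h$ be the largest power of two with $h\le s$. Any $s$ consecutive indices include a multiple $t$ of $h$, and $|\mathcal B_t|\ge\beta(2h)\ge\beta(s)$. The sets are nonempty because $\beta>0$. Hence $D\ge k$.

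For the second claim, each of the $J$ values $h\le T$ is taken by $\min\{h(t),T\}$ for at most $k/h$ indices $t\le k$. ∎

### A.4 Proof of Lemma 3.4

**Part 1.** We have $\psi,\Upsilon\ge0$ and $0<\phi<4$, so $f\ge-4Q$. At $y=0$, only the term of node $1$ is nonzero, and it equals $-2$.

The links and the terms $\Upsilon$ contribute nonnegatively to $\langle\nabla f(y),y\rangle$, because $z\psi'(z)\ge0$ and $z\Upsilon'(z)\ge0$. Each product $\chi\phi$ contributes $O(1)$, because $z\chi'(z)$ and $z\phi'(z)$ are bounded.

**Part 2.** The term of link $i$ equals
$$\ell_i^{-6}\,\psi\Big(\ell_i^2\big(\sqrt{\ell_i/w_{i-1}}\;y_{i-1}-\sqrt{\ell_i/w_i}\;y_i\big)\Big).$$
Both square roots are at most $1$, and $\psi',\psi'',\psi'''$ are bounded. So its derivative of order $j=1,2,3$ is $O(\ell_i^{2j-6})$.

The term of a head involves only nodes of weight $1$, and its first three derivatives are $O(1)$.

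The terms with even $i$ act on disjoint sets of coordinates, and so do the terms with odd $i$. Thus $\nabla^2f$ is a sum of two block-diagonal matrices, and the bounds follow from $\ell_i\ge1/m$.

**Part 3.** For $j>i$, the term of node $j$ has zero gradient, since $\psi'(0)=\Upsilon'(0)=\chi(0)=\chi'(0)=0$. So only the term of node $i$ contributes to $\partial_if$. For a link, its contribution is at most $\ell_i^{-4}$ in absolute value, since $|\psi'|\le1$. For a head it is at most $\phi'(0)=1$.

**Part 4.** Since $w_P=1$, we have $z_P<1$. Let $\{a,\dots,b\}$ be the first block whose last node has $z_b<1$. Then $z_{a-1}\ge1$, so $\chi(z_{a-1})=1$. The weights of the block sum to at most $\sum_{i=a}^b(\ell_i+\ell_{i+1})\le6$.

Suppose $\|\nabla f(y)\|<1/40$. By Cauchy–Schwarz,
$$\sum_{i=a}^b\Big|\frac{\partial f}{\partial z_i}\Big|=\sum_{i=a}^b\sqrt{w_i}\,|\partial_if|<\frac{\sqrt6}{40}<\frac1{16}.\tag{A.5}$$
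Put $p=\phi'(z_a)+\chi(-z_a)>0$. In the sum of $\partial f/\partial z_i$ over the block, the link terms cancel. What remains is $-p-\chi'(z_b)\phi(z_{b+1})\le-p$, where the second term is absent if $b=P$. So $p<1/16$.

For $a<i\le b$, let $t_i=\ell_i^{5/2}(z_{i-1}-z_i)$. Then
$$\sum_{j=a}^{i-1}\frac{\partial f}{\partial z_j}=-p+\ell_i^{-7/2}\psi'(t_i).$$
By (A.5), $|\psi'(t_i)|\le\ell_i^{7/2}/8$. Since $t=\psi'(t)/\sqrt{1-\psi'(t)^2}$, we get $|t_i|\le\ell_i^{7/2}/4$. That is, $|z_{i-1}-z_i|\le\ell_i/4$.

Summing over the links of the block gives $z_a\le z_b+\frac12<2$. If $z_a\ge-1$, then $p\ge\phi'(z_a)\ge1/5$. If $z_a<-1$, then $p\ge\chi(-z_a)=1$. Both cases contradict $p<1/16$. ∎

### A.5 Proof of Theorem 3.5

**Step 1: the chain.** Put $C_1=8\cdot10^4$ and $\Lambda=\lceil6C_1+\log_2(24N^3)\rceil$. For $t=1,\dots,D+1$ in order, list $\Lambda$ links of length $\min\{2h(t)/m,1\}$, and call them *group $t$*. Every link $i$ in group $t$ satisfies
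$$B\ell_i^8=\beta(2h(t)).$$
Insert a head at the start. Insert another whenever the links since the last head have total length at least $1$ and further links remain. The links of each block then have total length at most $2$. By Lemma 3.3, the number of heads satisfies
$$Q\le1+2\Lambda J(D+1)/m.\tag{A.6}$$
Let $f$ be the function (3.4) for this chain, and let $G=\max\{1,\sup\|\nabla f\|\}$.

**Step 2: rotation and cutoff.** Let $U=(u_1,\dots,u_P)$ have orthonormal columns in $\mathbb R^d$. For $A,R_0\ge1$, define
$$\kappa(x)=1-\chi\Big(\frac{\|x\|}{R_0}-2\Big),\qquad \Psi(x)=AR_0\,\Upsilon\Big(1-\frac{\|x\|}{R_0}\Big),\qquad F_U(x)=\kappa(x)f(U^\top x)+\Psi(x).$$
Then $\nabla\Psi(x)=\alpha(x)\,x/\|x\|$, where $\alpha(x)=A\chi(\|x\|/R_0-1)$.

For $j=1,2,3$, the $j$th derivatives of $\kappa$ and $\Psi$ are $O(R_0^{-j})$ and $O(AR_0^{1-j})$. On the support of $\kappa$ we have $|f(U^\top x)|\le2+3R_0G$. Hence the first term of $F_U$ has gradient $O(G)$. Choose $A=O(G)$ exceeding this bound by at least $1$, and let $R_0$ be a large constant multiple of $G+m^2+Q$.

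By the product rule and Lemma 3.4, there is a universal $C_0\ge1$ such that
$$\|\nabla^2F_U\|\le C_0m^2,\qquad\nabla^2F_U\text{ is $C_0$-Lipschitz},\qquad F_U(0)-\inf F_U\le4Q.\tag{A.7}$$
We also claim that
$$\|\nabla F_U(x)\|\ge\tfrac1{100}\quad\text{whenever }\|x\|\ge2R_0\text{ or }\langle u_P,x\rangle<1.\tag{A.8}$$
If $\|x\|\ge2R_0$, then $\alpha(x)=A$, and the claim follows from the choice of $A$. Otherwise $\nabla F_U(x)=U\nabla f(U^\top x)+\nabla\Psi(x)$, and there are two cases.

- If $\alpha(x)\le1/80$, part 4 of Lemma 3.4 gives $\|\nabla F_U(x)\|\ge1/80$.
- If $\alpha(x)>1/80$, then $\|x\|\ge R_0$. By part 1, the radial component of the gradient is at least $1/80-CQ/R_0\ge1/100$.

**Step 3: the oracle.** Fix a threshold $\vartheta\in(0,1)$. Given $x$, put $y=U^\top x$. Let $i=i(x)\in\{1,\dots,P+1\}$ be the least index such that $|y_j|\le\vartheta$ for all $j\ge i$. Let $\tilde y$ be $y$ with the coordinates $j\ge i$ set to zero. Define
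$$\tilde g(x)=\kappa(x)U\nabla f(\tilde y)+f(\tilde y)\nabla\kappa(x)+\nabla\Psi(x).$$
Since $\|y-\tilde y\|\le\vartheta\sqrt P$, we have $\|\nabla F_U(x)-\tilde g(x)\|\le Cm^2\sqrt P\,\vartheta$.

A sample consists of independent variables $\zeta_j\sim\mathrm{Bernoulli}(p_j)$, $0\le j\le P$, where
$$p_0=\frac1{12N},\qquad p_j=\min\Big\{1,\frac{C_1}{B\ell_j^8}\Big\}\quad(j\ge1).$$
The oracle returns
$$g(x,\zeta)=\tilde g(x)+\Big(\frac{\zeta_i}{p_i}-1\Big)\kappa(x)\,\partial_if(\tilde y)\,u_i+\frac{\zeta_0}{p_0}\big(\nabla F_U(x)-\tilde g(x)\big).\tag{A.9}$$
The middle term is omitted if $i=P+1$.

This oracle is unbiased. By part 3 of Lemma 3.4, the middle term has variance at most $(1/p_i-1)\ell_i^{-8}\le B/C_1$. The last term has variance $O(Nm^4P\vartheta^2)$, and we choose $\vartheta$ to make this at most $B/C_1$. So the total variance is at most $2B/C_1$. Neither $R_0$ nor $\vartheta$ depends on $d$ or $U$.

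**Step 4: the samples do not reveal the last direction.** Write $\zeta_j(e)$ for the sample at event $e$, and put $\zeta_{P+1}(e)=0$. Define recursively
$$k(e)=\max_{e'\prec e}k^+(e'),\qquad k^+(e)=k(e)+\zeta_{k(e)+1}(e),$$
where an empty maximum is $0$. These numbers depend only on the samples. We claim that, with probability at least $11/12$, we have $k^+(e)<P$ for every $e$.

Fix a group $t$, with links $j_1<\dots<j_\Lambda$ and common probability $p$. Fix a set $I=[e,e']$ with $|I|<\beta(2h(t))$, so that $p|I|\le C_1$. The probability that $I$ contains a chain of $\Lambda$ events whose $l$th member has $\zeta_{j_l}=1$ for every $l$ is at most
$$\binom{|I|}{\Lambda}p^\Lambda\le\Big(\frac{3C_1}\Lambda\Big)^\Lambda\le2^{-\Lambda}.$$
There are at most $N^2$ sets $I$ and $D+1\le2N$ groups. So, with probability at least $11/12$, this happens for no pair $(t,I)$. Assume that this is the case.

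Suppose some event has $k^+=P$, and let $e_P$ be a minimal such event. Then $k(e_P)=P-1$ and $\zeta_P(e_P)=1$. Among the predecessors of $e_P$, take a minimal event with $k^+=P-1$, and continue in this way. We obtain $e_1\prec\dots\prec e_P$ with $\zeta_j(e_j)=1$ for all $j$.

For each group $t$, put $\mathcal B_t=[e_{j_1},e_{j_\Lambda}]$. Then $\mathcal B_1\prec\dots\prec\mathcal B_{D+1}$, and $|\mathcal B_t|\ge\beta(2h(t))$ by our assumption. Lemma 3.3 gives $D\ge D+1$, a contradiction. This proves the claim.

**Step 5: the algorithm cannot guess the hidden directions.** Draw $U$ uniformly, independently of everything else. With probability at least $5/6$, we have $k^+(e)<P$ and $\zeta_0(e)=0$ for all $e$. Condition on samples with this property and on the seed of the algorithm.

Consider an *ideal run*, in which the answer at each event $e$ is computed from (A.9) after replacing $y_j$ by $0$ for all $j>k(e)$. Then $i\le k(e)+1$. By part 3 of Lemma 3.4, $\nabla f(\tilde y)$ is supported on the first $i$ coordinates. Its $i$th coordinate enters the answer only if $\zeta_i(e)=1$. So the ideal answer is a function of the query and of $u_1,\dots,u_{k^+(e)}$.

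By induction, the ideal query $x_e$ is a function of $u_1,\dots,u_{k(e)}$. The ideal output is a function of $u_1,\dots,u_{P-1}$, and we treat it as one more query, with $k=P-1$.

Given $u_1,\dots,u_{k(e)}$, each later $u_j$ is uniform on the unit sphere of their orthogonal complement. Hence its conditional second moment satisfies $\mathbb E\langle u_j,x_e\rangle^2\le\|x_e\|^2/(d-P)$. The probability that some query with $\|x_e\|<3R_0$ has $|\langle u_j,x_e\rangle|>\vartheta$ for some $j>k(e)$ is therefore at most
$$\frac{9(N+1)PR_0^2}{\vartheta^2(d-P)}.$$
This is at most $1/12$ for a dimension $d$ polynomial in $N$, $m$ and $1/B$.

Outside this event, the ideal and real runs coincide, by induction along the schedule. Indeed, at a query of norm less than $3R_0$ the two runs use the same $i$ and $\tilde y$. At any other query both return $\nabla\Psi$.

By (A.8), $\|\nabla F_U(\hat x)\|\ge1/100$ with total probability at least $3/4$. Hence the same holds for some fixed $U$.

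**Step 6: scaling.** Put $\gamma=200C_0\sqrt{\epsilon/\rho}$. Take
$$F(x)=200\,\epsilon\gamma\,F_U(x/\gamma),$$
with oracle $200\,\epsilon\,g(x/\gamma,\zeta)$. After rescaling, an algorithm for $F$ is an algorithm for $F_U$. So $\|\nabla F(\hat x)\|\ge2\epsilon$ with probability at least $3/4$.

It remains to check the assumptions. The variance is at most $(200\epsilon)^2\cdot2B/C_1=\sigma^2$. By (A.7), $\|\nabla^2F\|\le m^2\sqrt{\rho\epsilon}=L$, and the Hessian is Lipschitz with constant $\rho/(200C_0)\le\rho$. The initial gap is
$$O\big(Q\,\epsilon^{3/2}\rho^{-1/2}\big)=O(Q/n)\,\Delta .$$
Since $\Lambda=O(\log2N)$, inequality (A.6) and the hypotheses of the theorem make this at most $\Delta$. ∎

### A.6 Proof of Proposition 4.1

By Markov's inequality, with probability at least $11/12$ the average delay is at most $12\bar\tau$. Condition on such delays. At least $N/2$ events then have delay at most $\tau'=\lceil24\bar\tau\rceil$.

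List these events in order, and alternately keep $\lceil B/m\rceil$ of them and skip $\tau'$. The kept runs are ordered by $\prec$. Any $t$ of them contain at least $tB/m\ge\beta(t)$ events. Hence
$$D\ge\Big\lfloor\frac{N}{2(\lceil B/m\rceil+\tau')}\Big\rfloor,$$
and the hypothesis of Theorem 3.2 holds for the stated $N$.

It remains to compare the server with the planned execution in Appendix A.2. The sequence of minibatch sizes is fixed in advance. Let $\mathcal U_i$ be the set of events planned for minibatch $i$. We show by induction that the server completes minibatch $i$ by the arrival of event $\max\mathcal U_i$.

Every event of $\mathcal U_i$ reads its point after all of $\mathcal U_{i-1}$ has arrived. By the induction hypothesis, it reads the point of minibatch $i$ or of a later minibatch. If one of these events reads a later point, minibatch $i$ is already complete. Otherwise they all contribute to it, and they are enough to fill it.

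So the server finishes in time. Because the delays are independent of the samples, it succeeds with probability at least $\frac{11}{12}\cdot\frac34\ge\frac23$. ∎

### A.7 Proof of Proposition 5.1

Let $\nu$ be the maximum in the statement. It is attained at some $t_*\le\lceil m\rceil$, since $\beta$ is constant beyond $m$.

For the upper bound, apply condition (a) to the sizes $\lceil\beta(2h(t))\rceil$, $t\le k$. Replacing $h(t)$ by $\min\{h(t),T\}$ does not change these sizes. By Lemma 3.3, depth $k$ is reached within time
$$C\sum_{t\le k}2\nu\min\{h(t),T\}=O(Jk\nu).$$
Now apply Theorem 3.2.

For the lower bound, suppose the time budget is at most $K\nu$, since otherwise there is nothing to prove. By condition (c), $\log N=O(\log(1/\epsilon))$. Theorem 3.5 shows that success requires $D=\tilde\Omega(K)$, which exceeds $t_*+2$ for small $\epsilon$.

Take any $t_*+2$ consecutive sets from Definition 2.3. Choose $e$ in the first and $e'$ in the last. Then $|[e,e']|\ge\lceil\beta(t_*)\rceil$, so by condition (b) these sets span time at least $c\,t_*\nu$. Disjoint runs of sets occupy non-overlapping time intervals. The total time is therefore at least
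$$c\,t_*\nu\,\lfloor D/(t_*+2)\rfloor=\tilde\Omega(K\nu).\qquad∎$$

### A.8 Proof of Proposition 5.2

Here $B=m^8$ and $K=m^7$. In the given order, $D\ge k$ by Lemma 3.3, and Theorem 3.2 applies.

For the sorted order, let $h_0$ be the power of two in $[m^{7/8},2m^{7/8})$. Call round $t$ *large* if $h(t)\ge h_0$, and *small* otherwise. We may assume that the large rounds come last. There are at most $k/h_0$ large rounds. The small rounds contain at most
$$\sum_{h<h_0}\frac kh(2h)^8=O(kh_0^7)$$
events.

Take a sequence of sets as in Definition 2.3. Each round meets at most one set, so at most $k/h_0$ sets meet a large round. The other sets form an initial segment of the sequence, and any $m$ consecutive ones contain at least $m^8$ events. Therefore
$$D\le\frac k{h_0}+m\Big(\frac{O(kh_0^7)}{m^8}+1\Big)=O\big(km^{-7/8}\big)+m .$$
By Theorem 3.5, success requires $k=\tilde\Omega(m^{63/8})=\tilde\Omega(\epsilon^{-63/32})$. ∎
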